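# One Concave Term, Closest Vectors, and the Limits of Quadratic Graver Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the Graver basis of an integer matrix $A$, a separable quadratic can be minimized in polynomial time over the integer solutions of $Ax=b$, $l\le x\le u$, provided its coefficients lie in the dual diagonal Graver cone of Lee, Onn, Romanchuk and Weismantel. We prove a limit on enlarging this cone that holds matrix by matrix. Let $\nu$ be the largest nullity of a component of the matroid of $A$. For every $A$ with $\nu\ge2$, the closest vector problem of rank $\nu$ reduces to minimizing a separable quadratic that has exactly one negative coefficient and is strictly convex on the kernel of $A$. With data in binary, this problem is therefore NP-hard already for the equation $x_1+\dots+x_n=b$.

In the other direction, given the Graver basis and finite bounds, any fixed number of negative coefficients can be handled if the objective is convex on the kernel by a relative margin $\delta>0$. The time is polynomial in the input length, the largest circuit entry, and $1/\delta$. Finally, separable quartic minimization with finite bounds is NP-hard for each fixed matrix with $\nu\ge2$, and polynomial for all other matrices.

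## 1 Introduction

We study integer programs of the form

$$\min\{f(x)\ :\ x\in\mathbb Z^n,\ Ax=b,\ l\le x\le u\},\tag{1}$$

where $A$ is an integer $m\times n$ matrix, $f(x)=\sum_i f_i(x_i)$ is separable, and all numbers are encoded in binary.

Once the Graver basis $\mathcal G(A)$ is supplied, two classes of separable functions can be minimized in polynomial time. The first consists of those with all $f_i$ convex [HOW]. The second, found by Lee, Onn, Romanchuk and Weismantel [LORW], consists of the quadratics $\sum_i(v_ix_i^2+w_ix_i)$ with $v$ in the *dual diagonal Graver cone*

$$\mathcal D^*(A)=\Big\{v\ :\ \sum_i v_ig_ih_i\ge0\ \text{ for all distinct } g,h\in\mathcal G(A)\text{ in a common orthant}\Big\}.$$

This cone contains $\mathbb R^n_+$, sometimes strictly, and is the diagonal part of their cone for general quadratics. A linear function plus a single concave term can also be minimized efficiently [DHORW].

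These results suggest two extensions. One could allow a single concave term among convex ones. Or one could allow any separable quadratic that is convex on the affine space $Ax=b$. We show that even the intersection of these two classes is hard.

The closest hardness results we know do not cover this case. The one in [LORW, Proposition 1.1] uses a nonseparable objective. The one in [EHK+, Proposition 101], for $A=(1\ \cdots\ 1)$, makes every term concave. The one in [PV] has a single concave direction, but it encodes the instance in the constraint matrix and has a nonconvex relaxation. In our reduction the matrix is prescribed, and the relaxation is a strictly convex quadratic program.

The relevant parameter is $\nu(A)$, the largest nullity of a connected component of the matroid of $A$ (see Section 2). We first record why no lower bound can hold when it is small.

**Proposition 1.1.** *With finite bounds, problem (1) is solvable in polynomial time for separable polynomials of any fixed degree if $\nu(A)\le1$, and for separable quadratics if $\nu(A)$ is bounded. Without bounds, and for separable quadratics strictly convex on $\ker A$, it reduces to at most $n$ closest vector problems of rank at most $\nu(A)$.*

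*Proof.* Find an integer solution of $Ax=b$, if there is one, and a basis of the integer kernel of each component. The objective and the bounds split over the components, leaving independent problems in at most $\nu(A)$ integer variables each. A univariate polynomial is minimized by locating the real roots of its derivative. A quadratic can be minimized over the integer points of a polytope of fixed dimension in polynomial time [AH]. The last statement follows by completing the square. ∎

In Section 2 we study the threshold at which one negative coefficient destroys convexity on the kernel.

In Section 3 we show that diagonal forms just below this threshold approximate every positive definite form, up to a change of lattice basis. This happens although the diagonal forms may have only $r+1$ parameters, against $r(r+1)/2$ for general forms of rank $r$.

**Theorem 1.2.** *Let $A$ have a connected matroid and nullity $r\ge2$. For any rational positive definite $r\times r$ matrix $\Gamma$ and rational $0<\varepsilon<1$, one can find in polynomial time a basis $W$ of the integer kernel of $A$ and a vector $v$ with exactly one negative entry such that*

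$$(1-\varepsilon)\Gamma\ \preceq\ W^{\top}\mathrm{Diag}(v)\,W\ \preceq\ (1+\varepsilon)\Gamma .$$

This yields our main lower bound. By Proposition 1.1, the rank it reaches is exactly the rank that suffices for problems without bounds.

**Theorem 1.3.** *For every $A$ with $\nu(A)\ge2$, the closest vector problem of rank $\nu(A)$ reduces in polynomial time to problem (1) with matrix $A$ and a separable quadratic that has exactly one negative coefficient and is strictly convex on $\ker A$. In particular, minimizing such quadratics is NP-hard for $A=(1\ \cdots\ 1)$, even with $\mathcal G(A)$ given.*

We also deduce, with no complexity assumption, that test sets for such quadratics can require $2^{\nu(A)+1}-2$ elements.

In Section 4 we show that, for matrices with small circuits, the hard instances must lie close to the threshold. Let $\Delta$ be the largest absolute value of an entry of a circuit of $A$. The *margin* of $v$ is the fraction of the positive terms that survives on $\ker A$ when the negative terms are subtracted (Definition 2.1).

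**Theorem 1.4.** *Fix $s$. Given $\mathcal G(A)$ and finite bounds, problem (1) can be solved for separable quadratics with at most $s$ negative coefficients and margin at least a given $\delta>0$, in time polynomial in the input length, $\Delta$ and $1/\delta$.*

By Theorem 1.3, the dependence on $1/\delta$ cannot be improved to $\log(1/\delta)$ unless P = NP, even for $s=\Delta=1$.

In Section 5 we turn to degree four, where a single matrix, with a Graver basis of constant size, is enough for hardness. Together with Proposition 1.1, the following theorem classifies all fixed matrices for problems with finite bounds.

**Theorem 1.5.** *For each fixed $A$ with $\nu(A)\ge2$, problem (1) with finite bounds is NP-hard when two of the $f_i$ are convex quartics, one is a concave square, and the rest are zero.*

## 2 The convexity threshold

We write $\ker A$ for the real kernel and $\mathcal L(A):=\ker A\cap\mathbb Z^n$. Lattice bases are written as the columns of a matrix. An integer vector is *primitive* if its entries are coprime. A primitive vector of $\mathcal L(A)$ can be extended to a basis in polynomial time using the Hermite normal form [Sch]. A *circuit* is a primitive vector of $\mathcal L(A)$ with inclusion-minimal support. We put $q_v(x):=\sum_i v_ix_i^2$ and write $y/p$ for the coordinatewise quotient of two vectors.

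A set $S\subseteq\{1,\dots,n\}$ is a *separator* if setting the coordinates outside $S$ to zero maps $\ker A$ into itself. The minimal nonempty separators partition the coordinates. They are the *components* of the matroid of $A$, and can be read off the reduced row echelon form. Each circuit is supported in one component. The *nullity* of a component is the dimension of the space of kernel vectors supported in it, and $\nu(A)$ is the largest such nullity. We call $A$ *connected* if it has just one component.

**Definition 2.1.** Suppose $q_v\ge0$ on $\ker A$, and let $v^+_i:=\max(v_i,0)$. The *margin* of $v$ is the largest $\delta\in[0,1]$ such that $q_v(x)\ge\delta\,q_{v^+}(x)$ for all $x\in\ker A$.

Let $A$ be connected with $n\ge2$. Let $v_k=-c<0$ and $v_i=\rho_i>0$ for $i\ne k$. Then $q_v$ is strictly convex on $\ker A$ exactly when $c$ is less than the *threshold*

$$\kappa(\rho):=\min\Big\{\sum_{i\neq k}\rho_ix_i^2\ :\ x\in\ker A,\ x_k=1\Big\},$$

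and in that case the margin is $1-c/\kappa(\rho)$.

The first lemma describes forms on the threshold in a way that lets us move their null direction $p$ while keeping them diagonal.

**Lemma 2.2.** *Let $p\in\ker A$ have no zero entry, and let $y$ be orthogonal to $\ker A$. Then*

$$q_{y/p}(x+tp)=q_{y/p}(x)\qquad\text{for all }x\in\ker A,\ t\in\mathbb R .$$

*If moreover $y_i/p_i>0$ for all $i\ne k$, then $q_{y/p}(x)>0$ for every $x\in\ker A$ that is not a multiple of $p$.*

*Proof.* The two sides differ by $2t\,y^\top x+t^2y^\top p=0$. Taking $t=-x_k/p_k$ gives

$$q_{y/p}(x)=\sum_{i\ne k}\frac{y_i}{p_i}\Big(x_i-\frac{x_k}{p_k}p_i\Big)^2,$$

which proves the second statement. ∎

Connectivity guarantees a suitable pair $p,y$. Its existence is a form of the classical fact that the affine arrangement of a connected matroid has a bounded region [GZ]. We need an algorithmic version, which we obtain from the usual rank-one update for electrical flows.

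**Lemma 2.3.** *There is a polynomial time algorithm that, given a connected $A$ with $n\ge2$, an index $k$, positive rationals $\rho_i$ for $i\neq k$, and a rational $\varepsilon>0$, finds a primitive $p\in\mathcal L(A)$ with no zero entry and a rational $y$ orthogonal to $\ker A$ such that*

$$y_k/p_k<0,\qquad \rho_i\le y_i/p_i\le(1+\varepsilon)\rho_i\quad(i\ne k).$$

*Proof.* Since $\{k\}$ is not a separator, some kernel vector has $x_k\ne0$, and the $k$-th unit vector is not in $\ker A$.

For positive weights $\omega_i$, put $\langle x,x'\rangle:=\sum_{i\ne k}\omega_ix_ix'_i$. This is an inner product on $K:=\{x\in\ker A:x_k=0\}$. Let $p$ be the unique vector of $\ker A$ with $p_k=1$ and $\langle p,x\rangle=0$ for all $x\in K$. For $i\ne k$, let $h^i\in K$ be the vector with $\langle h^i,x\rangle=x_i$ for all $x\in K$. Note that $h^i_i=\langle h^i,h^i\rangle\ge0$. We start with $\omega=\rho$ and enlarge the support $S$ of $p$ until it is full.

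Suppose $S$ is not full. We claim that some $h^i$ with $i\in S\setminus\{k\}$ has a nonzero entry outside $S$. Write any $x\in\ker A$ as $x_kp+x'+x''$, where $x'$ lies in the span of these $h^i$ and $x''\in K$ is orthogonal to them. Then $x''$ vanishes on $S$. If the claim failed, $x_kp+x'$ would be supported in $S$, so $S$ would be a separator. This contradicts connectivity.

Take such an $i$ and increase $\omega_i$ by $\mu>0$. Then $p$ changes to

$$p'=p-\gamma h^i,\qquad \gamma:=\frac{\mu p_i}{1+\mu h^i_i}.$$

Indeed, the new inner product of $p'$ with $x\in K$ is $(\mu p'_i-\gamma)x_i=0$. The number $\gamma$ is nonzero and is an injective function of $\mu$. So $p'$ has a nonzero entry outside $S$, and each entry in $S$ vanishes for at most one $\mu$. As $|S|<n$, one of the values $\mu=j\varepsilon\rho_i/n^2$, $j=1,\dots,n$, strictly enlarges the support.

After at most $n$ rounds, $p$ has full support and $\rho_i\le\omega_i\le(1+\varepsilon)\rho_i$. The weights have polynomial length throughout, and each round only solves linear systems determined by them.

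Set $y_i:=\omega_ip_i$ for $i\neq k$ and $y_k:=-\langle p,p\rangle<0$. For $x\in\ker A$ we have $y^\top x=\langle p,x-x_kp\rangle=0$. Finally, scale $p$ and $y$ by a common factor to make $p$ primitive. ∎

**Example 2.4.** Let $A=(1\ \cdots\ 1)$ with $n\ge3$. Its Graver basis consists of the $n(n-1)$ differences of unit vectors, and $\mathcal D^*(A)=\mathbb R^n_+$. Here $\nu(A)=n-1$, $\Delta=1$ and $\kappa(\rho)=\big(\sum_{i\ne k}1/\rho_i\big)^{-1}$.

**Example 2.5.** Let $A=(1\ 1\ 1)$ and, for a positive integer $T$, let

$$v=(2T^2-T+2,\ \ 2T^2-3T+3,\ \ -T^2+T-1).$$

On $\ker A$ we have $q_v(x)=(Tx_1-(T-1)x_2)^2+(x_1-x_2)^2$. So $\mathcal L(A)$ is a square lattice under $q_v$, with orthonormal basis $(1,1,-2)$, $(T-1,T,1-2T)$. As $T$ grows, $v/T^2$ tends to the threshold point $(2,2,-1)$, and the $q_v$-lengths of all Graver elements tend to infinity.

## 3 Diagonal forms and closest vectors

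We now prove Theorems 1.2 and 1.3. The construction depends on an integer $M$. Let $\ell$ be the binary length of the input other than $M$. In this section, $O(F)$ denotes a number, vector or matrix of norm at most $2^{\pi(\ell)}F$, and *large* means $M\ge2^{\pi(\ell)}$. In each use, $\pi$ is a polynomial independent of the input and of $M$. Only finitely many such estimates occur, so the algorithm can choose a large $M$ of polynomial length. We will use that a nonsingular rational matrix of polynomial length and its inverse are both $O(1)$.

The next lemma adapts the rounding device of Sloane, Vaishampayan and Costa [SVC], who showed that projections of $\mathbb Z^r$ approximate every lattice of rank $r-1$. See [CSC] for projections of arbitrary lattices and [PS] for an earlier related approximation. Here we also keep track of the remaining dimension.

**Lemma 3.1.** *Given rational positive definite matrices $\Gamma$ of order $r\ge2$ and $H$ of order $r-1$, and a large $M$, one can compute in polynomial time a unimodular $U$ and rational $S,\alpha,\theta$ such that*

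$$S=M^2H+O(M),\qquad \alpha=O(1/M),\qquad 0<\theta\le\Gamma_{11},$$

*and, for all $t\in\mathbb R$ and $z\in\mathbb R^{r-1}$,*

$$\zeta^\top\Gamma\zeta=(z-t\alpha)^\top S(z-t\alpha)+\theta t^2,\qquad\text{where }\ \zeta=U\binom tz .\tag{2}$$

*Proof.* Let $\Gamma_0$ be the leading principal submatrix of $\Gamma$ of order $r-1$. Take Cholesky factorizations $\Gamma_0=R_1^\top R_1$ and $H=R_2^\top R_2$. Then $R:=R_1^{-1}R_2$ is upper triangular, $R=O(1)$, and $R^\top\Gamma_0R=H$.

Compute an upper triangular integer matrix $T$ whose entries are within $1$ of those of $MR$. This needs only rational elimination and square roots to polynomially many bits. Put

$$U:=I_r+\begin{pmatrix}0&T\\0&0\end{pmatrix},$$

where the first block column has width one and the last block row has height one. The matrix $U$ is upper triangular with unit diagonal, hence unimodular. Its first column is the first unit vector, and its other columns form the matrix $M\binom R0+O(1)$. Therefore

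$$U^\top\Gamma U=\begin{pmatrix}\Gamma_{11}&a^\top\\a&S\end{pmatrix},\qquad a=O(M),\quad S=M^2H+O(M).$$

For large $M$ we have $S\succeq M^2H/2$, so $S^{-1}=O(M^{-2})$. Put $\alpha:=-S^{-1}a$ and $\theta:=\Gamma_{11}-a^\top S^{-1}a$. Completing the square gives (2), and $\theta>0$ because $\Gamma$ is positive definite. ∎

The vector $\alpha$ is small, so we can use it to tilt the null direction in Lemma 2.2 without changing any sign. This proves the first theorem, with the added freedom of prescribing the negative position and the approximate ratios of the positive coefficients.

**Theorem 1.2.** *There is a polynomial time algorithm that, given a connected $A$ of nullity $r\ge2$, an index $k$, positive rationals $\rho_i$ for $i\ne k$, a rational positive definite $\Gamma$ of order $r$, and a rational $0<\varepsilon<1$, finds a basis $W$ of $\mathcal L(A)$, a rational vector $v$ and a positive integer $M$ such that*

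$$v_k<0,\qquad (1-\varepsilon)M^2\rho_i\le v_i\le(1+\varepsilon)M^2\rho_i\quad(i\neq k),$$

$$(1-\varepsilon)\,\zeta^\top\Gamma\zeta\ \le\ q_v(W\zeta)\ \le\ (1+\varepsilon)\,\zeta^\top\Gamma\zeta\qquad(\zeta\in\mathbb R^r).\tag{3}$$

*Proof.* Obtain $p,y$ from Lemma 2.3 with $\varepsilon/2$, and extend $p$ to a basis $(p\ B)$ of $\mathcal L(A)$. By Lemma 2.2, the matrix $H:=B^\top\mathrm{Diag}(y/p)B$ is positive definite. Apply Lemma 3.1 to $\Gamma$ and $H$, and define

$$p':=p+B\alpha,\qquad v:=M^2\,\frac y{p'}+\frac{\theta}{(p'_k)^2}\,\mathbf 1_k,\qquad W:=(p\ B)\,U^{-1},$$

where $\mathbf 1_k$ is the $k$-th unit vector. Since $U$ is unimodular, $W$ is a basis of $\mathcal L(A)$.

The entries of $p$ are nonzero integers and $p'=p+O(1/M)$. So for large $M$ the kernel vector $p'$ has no zero entry, and both $y/p'$ and $v/M^2$ equal $y/p+O(1/M)$. This gives the stated bounds on the entries of $v$. It also gives

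$$H':=B^\top\mathrm{Diag}(y/p')B=H+O(1/M).$$

Now write $\zeta=U\binom tz$, and put $\xi:=z-t\alpha$ and $E:=\zeta^\top\Gamma\zeta$. By (2),

$$E=\xi^\top S\xi+\theta t^2 .$$

Hence $\xi=O(\sqrt E/M)$ and $\theta|t|\le\sqrt{\Gamma_{11}E}$.

On the other hand, $W\zeta=tp+Bz=tp'+B\xi$. Lemma 2.2, applied to $p'$ and $y$, gives

$$q_v(W\zeta)=M^2\xi^\top H'\xi+\theta(t+\beta)^2,\qquad \beta:=\frac{(B\xi)_k}{p'_k}=O(\sqrt E/M).$$

Subtracting,

$$q_v(W\zeta)-E=\xi^\top(M^2H'-S)\xi+2\theta t\beta+\theta\beta^2 .$$

Since $M^2H'-S=O(M)$, each of the three terms is $O(E/M)$, uniformly in $\zeta$. For large $M$ their sum has absolute value at most $\varepsilon E$, which is (3). ∎

The *closest vector problem* of rank $r$ asks for a point of $\mathbb Z^r$ minimizing

$$\psi(\zeta):=(\zeta-\tau)^\top\Gamma(\zeta-\tau),$$

given an integer positive definite $\Gamma$ and a rational $\tau$. For some constant $c_0>0$, it is NP-hard even to find a point whose value is within a factor $r^{c_0/\log\log r}$ of the minimum [DKRS].

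**Theorem 1.3.** *There is a polynomial time algorithm that, given $A$ with $\nu(A)\ge2$, a closest vector problem of rank at most $\nu(A)$, and a rational $0<\varepsilon<1$, constructs a program*

$$\min\Big\{\sum_{i=1}^n v_i(x_i-\bar x_i)^2\ :\ x\in\mathbb Z^n,\ Ax=0,\ l\le x\le u\Big\}\tag{4}$$

*with finite bounds and rational $\bar x\in\ker A$, such that:*

1. *One $v_i$ is negative. The others are positive and within a factor $1+\varepsilon$ of each other.*
2. *The objective is nonnegative and strictly convex on $\ker A$.*
3. *An optimal solution of (4) yields a closest vector in polynomial time, and a $\gamma$-approximate solution yields a $(1+\varepsilon)\gamma$-approximate one.*

*Consequently, let $A_2,A_3,\dots$ be any matrices with $\nu(A_r)\ge r$ that can be constructed in time polynomial in $r$. Programs (4) with these matrices and properties 1 and 2 are NP-hard to solve, and to approximate within $r^{c/\log\log r}$ for some $c>0$. This remains so with $\mathcal G(A_r)$ in the input if it too can be constructed in time polynomial in $r$.*

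*Proof.* Pad $\Gamma$ with an identity block and $\tau$ with zeros, so that the rank is $\nu(A)$. Let $D$ be a common denominator of $\tau$. The values of $\psi$ at integer points are then multiples of $D^{-2}$. Put

$$\varepsilon':=\min\Big\{\frac\varepsilon3,\ \frac1{5D^2(\psi(0)+1)}\Big\}.$$

Apply Theorem 1.2 with $\varepsilon'$ and all $\rho_i=1$ to the columns of a component of nullity $\nu(A)$. For each coordinate outside that component, set $v_i:=M^2$ and $l_i:=u_i:=0$, and add a zero row to $W$. Put $\bar x:=W\tau$. Since $(1+\varepsilon')/(1-\varepsilon')\le1+3\varepsilon'$, property 1 holds. Property 2 follows from (3).

A closest vector $\zeta^*$ has $\psi(\zeta^*)\le\psi(0)$. By Cauchy–Schwarz, $(\zeta^*_j-\tau_j)^2\le(\Gamma^{-1})_{jj}\,\psi(0)$ for all $j$. So we can compute bounds of polynomial length on the remaining coordinates that keep $W\zeta^*$ feasible.

Every feasible point is $W\zeta$ for an integer $\zeta$, and its value is $q_v(W(\zeta-\tau))$. If it is $\gamma$-approximate, then (3) gives

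$$\psi(\zeta)\le(1+3\varepsilon')\,\gamma\,\psi(\zeta^*).$$

For $\gamma=1$ the right side is less than $\psi(\zeta^*)+D^{-2}$, so $\zeta$ is a closest vector. This proves property 3, and the last statements follow from [DKRS]. ∎

Theorem 1.2 also limits augmentation methods unconditionally. Call $\mathcal T\subseteq\mathcal L(A)$ a *test set for $v$* if the following holds for every objective $q_v(x)+w^\top x$, every $b$ and all finite bounds: each nonoptimal feasible $x$ can be improved to a feasible $x+\mu g$ with $g\in\mathcal T$ and $\mu\in\mathbb Z_+$. The algorithm of [LORW] rests on $\mathcal G(A)$ being a test set for each $v\in\mathcal D^*(A)$. The proof below transfers the Voronoi vectors of the classical lattice $A_r^*$.

**Corollary 3.2.** *For every $A$ with $r:=\nu(A)\ge2$, there is a $v$ with exactly one negative entry and $q_v$ strictly convex on $\ker A$, such that every test set for $v$ has at least $2^{r+1}-2$ elements.*

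*Proof.* As in the preceding proof, we may restrict to one component. Define $\Gamma$ by

$$\zeta^\top\Gamma\zeta=\sum_{0\le i<j\le r}(\zeta_i-\zeta_j)^2,\qquad\zeta_0:=0,$$

and take $v,W$ from Theorem 1.2 with $\varepsilon=1/(4r^2)$.

Let $z$ be one of the $2^{r+1}-2$ nonzero vectors in $\pm\{0,1\}^r$, and let $\tau=z/2$. For integer $\zeta$,

$$\psi(\zeta)-\psi(0)=\sum_{0\le i<j\le r}(\zeta_i-\zeta_j)\big((\zeta_i-\zeta_j)-(z_i-z_j)\big).$$

Each summand is a nonnegative integer. If all vanish, then $\zeta$ is constant on each of the two level sets of $(z_0,\dots,z_r)$, and its jump between them is zero or that of $z$. So $\psi(\zeta)\ge\psi(0)+1$ unless $\zeta\in\{0,z\}$.

Since $\psi(0)\le r^2/4$, inequality (3) shows that $q_v(x-Wz/2)$ has exactly two minimizers on $\mathcal L(A)$, namely $0$ and $Wz$. Take $b=0$ and finite bounds containing both, and add a small linear term favoring $Wz$. Then $Wz$ is the only feasible point better than $0$. As $Wz$ is primitive, it belongs to every test set. ∎

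**Example 3.3. Resource allocation.** For $A=(1\ \cdots\ 1)$ we obtain NP-hardness with the Graver basis given. Test sets can need $2^n-2$ elements, whereas the Graver basis has $n(n-1)$.

Eliminating $x_k$ shows that the closest vector problem is NP-hard for Gram matrices of the form diagonal minus rank one. For well conditioned matrices of this form, shortest vectors can be found efficiently [SG]. Substituting $x_i=z_i-z_{i+1}$ cyclically shows hardness for the Laplacian form of a weighted cycle with one negative weight. With nonnegative weights, the problem is polynomial on every graph [MGC].

**Example 3.4. Networks.** If $A$ is the incidence matrix of a digraph $(V,E)$ whose underlying graph is 2-connected and loopless, then $\nu(A)=|E|-|V|+1$. So integer quadratic circulation with one concave arc is NP-hard on ladders, on wheels and on grids. The concave arc can be prescribed, and the cost can be strictly convex on circulations.

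**Example 3.5. $N$-fold matrices.** Fix matrices $A_1,A_2$, and let $A$ describe the system $\sum_{j=1}^N A_1x^j=b^0$, $A_2x^j=b^j$. Its Graver basis can be computed in time polynomial in $N$ and has bounded entries [Onn].

If $\ker A_2\subseteq\ker A_1$, then $\nu(A)$ is bounded and Proposition 1.1 applies. Otherwise some circuit $h$ of $A_2$ has $A_1h\neq0$. Placing $h$ in the first block and $-h$ in another gives $N-1$ independent circuits of $A$ with overlapping supports. Hence $\nu(A)\ge N-1$, and one concave term makes the problem NP-hard.

## 4 Solvable objectives with a margin

We now prove Theorem 1.4, for the more general objectives

$$f(x)=q_v(x)+\sum_i\varphi_i(x_i),\tag{5}$$

where $v\in\mathbb Z^n$ and the $\varphi_i$ are convex polynomials given by their integer coefficient lists. We assume finite bounds and $\nu:=\nu(A)\ge1$, and write $P:=\{x\in\mathbb R^n:Ax=b,\ l\le x\le u\}$. Our subroutine is the algorithm of [HOW]. Given $\mathcal G(A)$, it minimizes a separable convex polynomial over $P\cap\mathbb Z^n$, or finds this set empty, in polynomial time.

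The first lemma is the standard proximity argument [HS, HKW], stated with the constant we need.

**Lemma 4.1.** *If $x$ minimizes a separable convex function $F$ over $P\cap\mathbb Z^n$, then some minimizer $y$ of $F$ over $P$ has $\|y-x\|_\infty\le\nu\Delta$.*

*Proof.* Let $y^0$ minimize $F$ over $P$. Every kernel vector is a nonnegative combination of circuits whose nonzero entries agree with it in sign [Roc]. Write $y^0-x=\sum_j\mu_jc^j$ in this way. By Carathéodory's theorem we may take the $c^j$ linearly independent.

Put $g:=\sum_j\lfloor\mu_j\rfloor c^j$ and $y:=y^0-g$. Each coordinate of $x+g$ and of $y$ lies between the corresponding coordinates of $x$ and $y^0$, and $(x+g)+y=x+y^0$. So both points are in $P$, and

$$F(x+g)+F(y)\le F(x)+F(y^0).$$

Since $F(x+g)\ge F(x)$, the point $y$ minimizes $F$ over $P$. The circuits $c^j$ that are nonzero in a given coordinate lie in one component, so there are at most $\nu$ of them. Each has coefficient less than $1$ in $y-x$, which gives the bound. ∎

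Let $N:=\{j:v_j<0\}$. Define a bilinear form and its seminorm by

$$\langle x,x'\rangle:=\sum_{j\in N}|v_j|x_jx'_j,\qquad \|x\|:=\langle x,x\rangle^{1/2},$$

and put $\eta:=\nu\Delta\big(\sum_{j\in N}|v_j|\big)^{1/2}$. For $a\in\mathbb Z^n$, the function

$$f_a(x):=f(x)+\|x-a\|^2=q_{v^+}(x)+\sum_i\varphi_i(x_i)-2\langle a,x\rangle+\|a\|^2$$

is separable convex. It replaces the concave terms by their tangents at $a$, as in the difference-of-convex algorithm [PL]. A positive margin makes this step a contraction, up to a rounding error.

**Lemma 4.2.** *Let $v$ have margin at least $\delta$. If $x$ and $x'$ minimize $f_a$ and $f_{a'}$ over $P\cap\mathbb Z^n$, then*

$$\|x-x'\|\le(1-\delta)\|a-a'\|+2\eta .$$

*Proof.* By Lemma 4.1 there are minimizers $y,y'$ of $f_a,f_{a'}$ over $P$ with $\|x-y\|\le\eta$ and $\|x'-y'\|\le\eta$. Since $f_a-q_{v^+}$ and $f_{a'}-q_{v^+}$ are convex, first-order optimality gives

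$$f_a(y')\ge f_a(y)+q_{v^+}(y-y'),\qquad f_{a'}(y)\ge f_{a'}(y')+q_{v^+}(y-y').$$

Adding these yields $q_{v^+}(y-y')\le\langle y-y',a-a'\rangle$. As $y-y'\in\ker A$, the margin gives

$$\|y-y'\|^2\le(1-\delta)\,q_{v^+}(y-y')\le(1-\delta)\,\|y-y'\|\,\|a-a'\| .$$

So $\|y-y'\|\le(1-\delta)\|a-a'\|$, and the triangle inequality finishes the proof. ∎

**Theorem 1.4.** *Given $A$, $\mathcal G(A)$, $b$, finite bounds, a rational $\delta>0$, and an objective (5) in which $v$ has $s\ge1$ negative entries and margin at least $\delta$, problem (1) can be solved with*

$$O\big((7\sqrt s\,\nu\Delta/\delta)^s\log R\big)$$

*separable convex minimizations, each taking polynomial time. Here $R:=2+\max_i(u_i-l_i)$.*

*Proof.* Put $a^0:=l$, and let $a^{t+1}$ minimize $f_{a^t}$ over $P\cap\mathbb Z^n$. Stop if this set is empty. Any optimal solution $x^*$ of (1) also minimizes $f_{x^*}$, so Lemma 4.2 gives

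$$\|a^{t+1}-x^*\|\le(1-\delta)\|a^t-x^*\|+2\eta .$$

Initially $\|a^0-x^*\|\le R\eta$. After $t=\lceil1/\delta\rceil\lceil\log_2R\rceil$ steps we therefore have

$$\|a^t-x^*\|\le\eta+2\eta/\delta\le3\eta/\delta.$$

Choose $j\in N$ with $|v_j|$ largest. Then $|a^t_j-x^*_j|\le3\sqrt s\,\nu\Delta/\delta$, which leaves at most $K:=7\sqrt s\,\nu\Delta/\delta$ candidates for $x^*_j$ in $[l_j,u_j]$.

For each candidate, fix $x_j$ through its bounds and replace $v_j$ by zero. This changes the objective by a constant, leaves $v^+$ unchanged, and does not decrease the margin. Solve these problems recursively and return the point with the smallest value of $f$.

The number $C_s$ of convex minimizations satisfies $C_0=1$ and $C_s\le t+KC_{s-1}$. Since $t=O(K\log R)$ and $K\ge7$, we get $C_s=O(K^s\log R)$. ∎

Consider again $A=(1\ \cdots\ 1)$ with one negative coefficient $-c$ and finite bounds. The dual Graver cone admits no $c>0$. Theorem 1.4 gives polynomial time for all $c\le(1-\delta)\kappa(\rho)$ with $1/\delta$ polynomially bounded, while Theorem 1.3 makes the full range $c<\kappa(\rho)$ NP-hard. The margin $1-c/\kappa(\rho)$ is a rational of polynomial length, so an algorithm polynomial in the input length and $\log(1/\delta)$ would imply P = NP. We do not know whether $\Delta$ can be replaced by $\log\Delta$ in Theorem 1.4.

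## 5 Higher degree separable functions

It is NP-complete to decide, given integers $0\le a<Q$ and $N\ge1$, whether

$$X^2\equiv a\pmod Q\quad\text{for some integer }1\le X\le N\tag{6}$$

[MA]. Hence minimizing the nonseparable quartic $(X^2-a-QY)^2$ over the integer points of a rectangle is NP-hard [DHKW]. We will imitate this quartic by three univariate terms. The next lemma finds suitable coordinates in any connected matrix.

**Lemma 5.1.** *Let $A$ be connected with nullity at least two, and let $k$ be an index. There are a set $J$ of indices, indices $i,j$ with $i,j,k$ distinct and outside $J$, and a basis $g,h$ of the lattice $\mathcal L':=\{x\in\mathcal L(A):x_J=0\}$, such that $g_i,g_j,g_k\ne0$ and*

$$\frac{h_i}{g_i}<\frac{h_j}{g_j},\qquad \frac{x_k}{g_k}=\frac12\Big(\frac{x_i}{g_i}+\frac{x_j}{g_j}\Big)\quad\text{for all }x\in\mathcal L'.$$

*Proof.* Take $p,y$ from Lemma 2.3, and let

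$$\Pi:=\{x\in\ker A\ :\ x_k=p_k,\ \ y_ix_i\ge0\text{ for all }i\ne k\}.$$

This polyhedron is bounded, because $\sum_{i\neq k}y_ix_i=-y_kp_k$ on it and no $y_i$ is zero. It has dimension at least one, because $p$ satisfies all the inequalities strictly.

Let $[c,e]$ be an edge of $\Pi$, and let $J$ be the set of coordinates that vanish on it. The affine hull of the edge is $\{x\in\ker A:x_k=p_k,\ x_J=0\}$. Hence $c$ and $e$ span the plane $\{x\in\ker A:x_J=0\}$. Each endpoint makes a further inequality tight, so there are $i,j$ with $e_i=0\ne c_i$ and $c_j=0\ne e_j$.

For $x=\alpha c+\beta e$ we have $x_i=\alpha c_i$, $x_j=\beta e_j$ and $x_k=(\alpha+\beta)p_k$. So the required identity holds when $g$ is a primitive multiple of $c+e$. Extend $g$ to a basis $g,h$ of $\mathcal L'$. Independence gives $h_i/g_i\ne h_j/g_j$, and we negate $h$ if necessary. ∎

**Theorem 1.5.** *Fix an integer matrix $A$ and an index $k$ in a component of nullity at least two. Problem (1) with $b=0$ and finite bounds is NP-hard for objectives*

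$$f(x)=f_i(x_i)+f_j(x_j)-c\,x_k^2,$$

*where $c>0$ and $f_i,f_j$ are quartic polynomials that are convex on $\mathbb R$.*

*Proof.* Apply Lemma 5.1 to the component of $k$. Use the bounds to fix at zero the coordinates in $J$ and those outside the component. Given an instance of (6), put

$$\varphi(t):=\frac{t^2-a}Q,\qquad \Phi(t):=\frac{t^3/3-at}Q,\qquad D:=(N+1)^2 .$$

Then $\Phi'=\varphi$, and $|\varphi|,|\varphi'|\le D$ on the interval $I:=[\frac12,N+\frac12]$.

Choose an integer $M$ of polynomial length such that $M_1:=M+h_i/g_i\ge96D^3Q^2$. Put

$$M_2:=M+\frac{h_j}{g_j},\qquad \sigma:=\frac1{M_1}-\frac1{M_2},\qquad \lambda_1:=\frac{M_1}{M_1+M_2},\qquad\lambda_2:=1-\lambda_1 .$$

Note that $0<\sigma<1/2$. The points of $\mathcal L'$ are $x=Yg+X(h+Mg)$ with $X,Y\in\mathbb Z$. We rescale three of their coordinates:

$$t_1:=\frac{x_i}{g_iM_1}=X+\frac Y{M_1},\qquad t_2:=\frac{x_j}{g_jM_2}=X+\frac Y{M_2},\qquad t_3:=\frac{2x_k}{g_k(M_1+M_2)}=\lambda_1t_1+\lambda_2t_2 .$$

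Impose the bounds on $x_i,x_j$ that express $t_1,t_2\in I$. The other coordinates are linear functions of these two, so they can be given redundant finite bounds. Define

$$F_1(t):=\frac{t^2}{\lambda_2\sigma^2}-\frac{2\Phi(t)}\sigma+\frac{\varphi(t)^2}2,\qquad F_2(t):=\frac{t^2}{\lambda_1\sigma^2}+\frac{2\Phi(t)}\sigma+\frac{\varphi(t)^2}2,$$

$$f(x):=F_1(t_1)+F_2(t_2)-\frac{t_3^2}{\lambda_1\lambda_2\sigma^2}.$$

All coefficients have polynomial length.

Both quartics are convex. Indeed, $\varphi>-1$ and $0<\varphi''\le2$ on $\mathbb R$, so their second derivatives are at least

$$\frac2{\sigma^2}\mp\frac{2\varphi'}\sigma+(\varphi')^2+\varphi\varphi''\ \ge\ \frac1{\sigma^2}+\Big(\frac1\sigma\mp\varphi'\Big)^2-2\ >\ 0 .$$

We next evaluate $f$ at a feasible point. We have $t_1-t_2=\sigma Y$ and

$$\lambda_1t_1^2+\lambda_2t_2^2-t_3^2=\lambda_1\lambda_2(t_1-t_2)^2.$$

The mean value theorem therefore gives a $t$ between $t_1$ and $t_2$ with

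$$f(x)=Y^2-2Y\varphi(t)+\tfrac12\big(\varphi(t_1)^2+\varphi(t_2)^2\big).\tag{7}$$

If $|Y|>3D$, then (7) gives $f(x)\ge|Y|(|Y|-2D)>1$.

If $|Y|\le3D$, then $t_1$ and $t_2$ are within $3D/M_1<1/2$ of $X$. So such a lattice point is feasible exactly when $1\le X\le N$. In that case $\varphi(t),\varphi(t_1),\varphi(t_2)$ are all within $3D^2/M_1$ of $\varphi(X)$, and (7) gives

$$\big|f(x)-(Y-\varphi(X))^2\big|\le(6D+2D)\,\frac{3D^2}{M_1}\le\frac1{4Q^2}.$$

If (6) has a solution $X$, then $Y=\varphi(X)$ is an integer with $|Y|\le D$, so the minimum is at most $1/(4Q^2)$. Otherwise $|Y-\varphi(X)|\ge1/Q$ for all integers $Y$ and $1\le X\le N$, so the minimum is at least $3/(4Q^2)$. The optimal value thus decides (6). ∎

Degree four is the least possible here unless P = NP. By a result of Ari and Hildebrand, cubics can be minimized over the integer points of a polytope of fixed dimension in polynomial time; see [ADH, Section 1].
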